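# Consistent Conjectural Variations Equilibrium over Long Horizons: A Spectral Dichotomy for a Class of Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Block Toeplitz operators and spectral factorization are used to study the stable consistent conjectural variations equilibrium of a two-player open-loop linear quadratic game as the horizon grows. The plant is assumed stable and the costs uniformly jointly convex. The generalized eigenvalues of the players' Popov functions, called bands, are assumed to be nowhere locally constant in frequency. The players' input dimensions split the bands into an upper and a lower group. If a gap separates the groups, every limiting state response decays exponentially. If the groups overlap, none does, and when the band crossings are simple the decay is of exact order $1/t$. Overlap also makes the conjectures exponentially large in the horizon and sends their stability margin to zero. The limiting response is expressed as an average of regulators with complex Pareto weights, and the proportion of diverging singular values of each conjecture is computed.

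## 1. Introduction

Agents that share a dynamical system often plan against a model of how the other will react. When each model agrees with the opponent's actual optimal reaction, the agents are at a *consistent conjectural variations equilibrium* (CCVE) (Bresnahan, 1981; Başar and Olsder, 1998). For such an equilibrium to describe a sustained interaction, one needs to know how it depends on the planning horizon.

In economics, conjectures serve as reduced forms of dynamic competition (Figuières et al., 2004). In learning, conjectural equilibria arise from human–machine co-adaptation (Chasnov et al., 2023), learned opponent models (Morri et al., 2025), and price experimentation (Light and Wang, 2026). The closest work to ours is Calderone et al. (2023). They identify the affine CCVE of a quadratic game with invariant subspaces of a matrix, and show that conjecture updating is stable at the dominant subspace. Their first example is a linear quadratic (LQ) game with open-loop strategies and a fixed horizon $T$. We ask what happens to this equilibrium as $T\to\infty$.

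For Nash equilibria, the analogous question is well studied. Under suitable conditions, trajectories have the *exponential turnpike property*: they stay within $O(e^{-ct}+e^{-c(T-t)})$ of a steady state (Sun and Yong, 2024; Cohen and Jian, 2025). The feedback Riccati recursion can also converge to a cycle (Salizzoni et al., 2025). We know of no earlier long-horizon analysis of the stable CCVE.

The answer parallels the distinction between insulators and metals. Spectral projectors of gapped operators decay exponentially off the diagonal, while those of metallic models decay algebraically (Kohn, 1959; Benzi et al., 2013). We borrow that picture. It does not decide whether the particular trajectories generated by a game decay slowly, or how large the conjectures are.

**Contributions.** We consider games with a stable plant, uniformly jointly convex costs, and no flat band. A comparison of two numbers $\alpha$ and $\beta$, read off from the frequency response, separates two regimes.

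- For $\alpha\ne\beta$, the long-run response is, up to exponentially decaying terms, an average of regulators over a circle of complex Pareto weights. This gives an exact trace formula (Theorem 1).
- The long-run response decays exponentially if $\alpha>\beta$ and never does if $\alpha<\beta$. In the second case, simple band crossings give an oscillating $1/t$ tail (Theorem 2).
- If $\alpha<\beta$, both conjectures have norm at least $e^{cT}$, an explicit proportion of their singular values diverge, and the local contraction factor of the update is $1-O(1/T)$ (Theorem 3).

An example shows that the second regime occurs for two scalar regulators coupled only by an arbitrarily small terminal cost. We do not treat the boundary case $\alpha=\beta$.

## 2. Preliminaries

Let $u_t=(u_{1,t},u_{2,t})\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, $m=m_1+m_2$, and $z_{t+1}=Fz_t+Gu_t\in\mathbb R^n$. Player $i$ chooses $\mathbf u_i=(u_{i,0},\dots,u_{i,T-1})$ to minimize

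$$
f_i=\frac12\sum_{t=0}^{T-1}\big(z_t^\top Q_iz_t+2z_t^\top S_iu_t+u_t^\top R_iu_t\big)+\frac12z_T^\top Q_{i,f}z_T,
$$

where $Q_i,R_i,Q_{i,f}$ are symmetric. Eliminating the state gives $f_i=\frac12\mathbf u^\top M_{i,T}\mathbf u+g_{i,T}^\top\mathbf u+\text{const}$, with $M_{i,T}$ symmetric. Throughout, $c,C>0$ denote constants independent of $t$ and $T$, and $\mathrm i=\sqrt{-1}$.

**Assumption 1.** The spectral radius of $F$ is less than one, and there is $\delta>0$ with $M_{i,T}\succeq\delta I$ for all $i,T$.

For a stable $F$, this holds if each player has positive definite weights on the running state, the terminal state and its own input, has no other cost terms, and has an input matrix of full column rank.

### 2.1 Consistent Conjectures

Player $i$ conjectures $\mathbf u_{-i}=L_i\mathbf u_i+\ell_i$. As in Calderone et al. (2023), $L_i$ acts on whole input sequences and need not be causal. Let $V_i\subset\mathbb R^{mT}$ be the graph of $L_i$.

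**Definition 1.** The conjectures form a *CCVE* if, for each $i$, the set $\{\mathbf u: M_{i,T}\mathbf u+g_{i,T}\perp V_i\}$ on which player $i$'s first order condition holds is the graph of the opponent's affine conjecture. The *equilibrium play* is the intersection of the two affine graphs.

The second order conditions hold by Assumption 1. Put $p_{i,T}=-M_{i,T}^{-1}g_{i,T}$ and $H_T=M_{2,T}^{-1}M_{1,T}$. The matrix $H_T$ is self-adjoint and positive in the $M_{2,T}$ inner product.

Consistency of the linear parts says that $V_1$ and $V_2$ are orthogonal complements for both $M_{1,T}$ and $M_{2,T}$. Equivalently, they are $H_T$-invariant $M_{2,T}$-orthogonal complements. The play is the point of $(p_{1,T}+V_2)\cap(p_{2,T}+V_1)$, namely

$$
\mathbf u^{(T)}=p_{2,T}+P_T(p_{1,T}-p_{2,T}),\tag{1}
$$

where $P_T$ projects onto $V_1$ along $V_2$.

By Calderone et al. (2023, Theorem 4 and Proposition 4), the linearization of one round of conjecture updates has spectral radius

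$$
\xi_T=\max\operatorname{spec}(H_T|_{V_2})\,/\,\min\operatorname{spec}(H_T|_{V_1}).
$$

The CCVE is *stable* if $\xi_T<1$. Then $V_1$ belongs to the $m_1T$ largest eigenvalues, so there is at most one stable CCVE. Write its state trajectory as $z_t=Z_t^{(T)}z_0$.

**Definition 2.** A *long-run response* $(Z_t)_{t\ge0}$ is an entrywise limit of $(Z_t^{(T)})$ along a sequence of horizons $T\to\infty$ at which a stable CCVE exists.

By (1), the plays are bounded in $\ell^2$. Hence every such sequence of horizons has a subsequence that yields a square summable long-run response.

### 2.2 Frequency Domain Representation

Let $X_i$ solve $X_i=Q_i+F^\top X_iF$, and set $E_i=G^\top X_iF+S_i^\top$. The *Popov function* of player $i$ is the Hermitian matrix function

$$
\Phi_i(\omega)=\sum_{k\in\mathbb Z}\Phi_{i,k}e^{-\mathrm i\omega k},\qquad \Phi_{i,0}=R_i+G^\top X_iG,\quad \Phi_{i,k}=\Phi_{i,-k}^\top=E_iF^{k-1}G\ \ (k\ge1).
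$$

Let $\Gamma_T=[F^{T-1}G\ \cdots\ G]$. Substituting $Q_i=X_i-F^\top X_iF$ into the cost and telescoping gives

$$
\begin{aligned}
M_{i,T}&=(\Phi_{i,t-s})_{0\le t,s<T}+\Gamma_T^\top(Q_{i,f}-X_i)\Gamma_T,\\
g_{i,T}&=(E_iF^tz_0)_{0\le t<T}+\Gamma_T^\top(Q_{i,f}-X_i)F^{T}z_0.
\end{aligned}\tag{2}
$$

Extend vectors and matrices by zero to $\ell^2=\ell^2(\mathbb Z_{\ge0};\mathbb C^m)$. Since $\Gamma_T\to0$ strongly, $M_{i,T}$ converges strongly to the Toeplitz operator $M_i=(\Phi_{i,t-s})_{t,s\ge0}$. In particular $\Phi_i\succeq\delta I$. Also $g_{i,T}\to g_i=(E_iF^tz_0)_{t\ge0}$. Define

$$
H=M_2^{-1}M_1,\qquad p_i=-M_i^{-1}g_i,\qquad \Psi_\lambda=\Phi_1-\lambda\Phi_2,\qquad g^\lambda=g_1-\lambda g_2 .
$$

The *bands* are the eigenvalues $\lambda_1(\omega)\ge\dots\ge\lambda_m(\omega)>0$ of $\Phi_2(\omega)^{-1}\Phi_1(\omega)$. They are even and Lipschitz. We use Rellich's theorem (Kato, 1976, Ch. II, §6): an analytic Hermitian family in one real variable locally has analytic eigenvalues and an analytic eigenbasis. Applied to $\Phi_2^{-1/2}\Phi_1\Phi_2^{-1/2}$, it lets us relabel the bands locally as analytic *branches*.

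**Assumption 2 (No flat band).** There is no $\lambda$ with $\det\Psi_\lambda\equiv0$.

Both assumptions are in force from now on. Set

$$
\alpha=\min_\omega\lambda_{m_1}(\omega),\qquad \beta=\max_\omega\lambda_{m_1+1}(\omega).
$$

The game has a *gap* if $\alpha>\beta$ and an *overlap* if $\alpha<\beta$.

### 2.3 Warm-Up: Two Games Side by Side

Take two static scalar games whose matrices $M_2^{-1}M_1$ have spectra $\{2,1\}$ and $\{8,4\}$. If they are played separately, stability assigns the eigenvalues $2$ and $8$ to player 1. If they are played as one game, it assigns $8$ and $4$. Player 1's subspace is then the whole second game, including the opponent's action in it. This subspace is not a graph, and any nearby graph is very steep.

An LQ game is approximately a family of static games indexed by frequency. Overlap is the condition under which this reassignment takes place.

## 3. Existence and the Dividing Level

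We first check that the stable CCVE typically exists at every horizon.

**Proposition 1 (Generic Existence).** *Fix $m_1,m_2\ge1$ and $n\ge2$. For Lebesgue almost all data satisfying Assumption 1, a stable CCVE exists for every $T$.*

*Proof.* Fix $T$, and consider complex data with $\det M_{2,T}\ne0$. Call the data bad if $H_T$ has a repeated eigenvalue, or if for some $i$ it has an invariant subspace of dimension $m_iT$ that is not a graph over $\mathbf u_i$. Since Grassmannians are projective, the bad set is Zariski closed. It suffices to find one point outside it.

Take $F=0$ and $z_{j,t+1}=\mathbf 1^\top u_{j,t}$ for $j=1,2$, with any further states unused. Let $f_2=\frac12\|\mathbf u\|^2$ and

$$
f_1=\frac12\sum_tu_t^\top Ru_t+\sum_{j,t}\Big(\frac32z_{j,t+1}^2+z_{j,t}z_{j,t+1}\Big)+\frac12(z_{1,T}+z_{2,T})^2 .
$$

Here $R=R^{(1)}\oplus R^{(2)}$ is diagonal with distinct positive entries $r_a$. Then $H_T=(D_1\oplus D_2)+ww^\top$, where $w^\top\mathbf u=\mathbf 1^\top u_{T-1}$ and

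$$
D_j=I\otimes R^{(j)}+\operatorname{tridiag}(1,3,1)\otimes\mathbf 1\mathbf 1^\top .
$$

The tridiagonal factor has distinct positive eigenvalues $\kappa$, and its eigenvectors have nonzero last entries. The eigenvalues of $R^{(j)}+\kappa\mathbf 1\mathbf 1^\top$ are the roots of $\sum_a(\lambda-r_a)^{-1}=1/\kappa$, and its eigenvectors are not orthogonal to $\mathbf 1$.

Thus, if the entries of $R^{(2)}$ are large, $D_1\oplus D_2$ has simple eigenvalues $d_a$, and $w$ has nonzero coordinates $w_a$ in its eigenbasis. This basis respects the division between the players. In it, $H_T$ has simple eigenvalues $\eta_b$ and eigenvector matrix $(w_a/(\eta_b-d_a))$. This is a scaled Cauchy matrix, so all its minors are nonzero. ∎

Let $\nu(\omega,\lambda)$ be the number of bands above $\lambda$ at frequency $\omega$, and let $\bar\nu(\lambda)$ be its average over $\omega$. By Assumption 2, $\bar\nu$ is continuous. It is also nonincreasing, so $J=\{\lambda:\bar\nu(\lambda)=m_1\}$ is a nonempty compact interval.

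Part (a) of the next lemma is a Szegő-type count with bounded error; see Donatelli et al. (2014) for general distribution results on Toeplitz pencils.

**Lemma 1.**

*a. The number $N_T(\lambda)$ of eigenvalues of $H_T$ above $\lambda$ is $T\bar\nu(\lambda)+O(1)$, uniformly in $\lambda$.*

*b. If $\alpha>\beta$, then $[\beta,\alpha]\subseteq J$.*

*c. If $\alpha<\beta$, then $J=\{\mu\}$ with $\alpha<\mu<\beta$. Both $\nu(\cdot,\mu)>m_1$ and $\nu(\cdot,\mu)<m_1$ hold on nonempty open sets. The $m_1T$-th and $(m_1T+1)$-th largest eigenvalues of $H_T$ are $\mu+O(1/T)$.*

*Proof.* $N_T(\lambda)$ is the number of positive eigenvalues of $M_{1,T}-\lambda M_{2,T}$. Compare this matrix with the block circulant $(\sum_j\Psi_{\lambda,t-s+jT})_{t,s}$, which is unitarily equivalent to $\bigoplus_k\Psi_\lambda(2\pi k/T)$. The terms with $j\ge1$ sum to

$$
(E_1-\lambda E_2)F^t(I-F^{T})^{-1}F^{T-1-s}G,
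$$

and so form a matrix of rank at most $n$. The terms with $j\le-1$ form its transpose. By (2), the two matrices being compared differ by rank at most $3n$. Hence $|N_T(\lambda)-\sum_k\nu(2\pi k/T,\lambda)|\le3n$.

The function $\det\Psi_\lambda$ is nonzero and rational in $e^{\mathrm i\omega}$, of bounded degree. So $\nu(\cdot,\lambda)$ has a bounded number of discontinuities, and (a) follows. Part (b) is immediate.

Suppose $\alpha<\beta$. Then $\nu(\cdot,\alpha)\ge m_1$ almost everywhere, strictly so near a maximizer of $\lambda_{m_1+1}$. Likewise $\nu(\cdot,\beta)\le m_1$, strictly so near a minimizer of $\lambda_{m_1}$. Thus $J\subset(\alpha,\beta)$, and neighborhoods of the same two points supply the open sets in (c).

The band $\lambda_{m_1}$ is Lipschitz and its range contains $[\alpha,\beta]$. Therefore $\bar\nu(a)-\bar\nu(b)\ge c(b-a)$ for $\alpha\le a<b\le\beta$, and $J$ is a point. By (a), $N_T(\mu+C/T)<m_1T<N_T(\mu-C/T)$ for a large $C$ and all large $T$. ∎

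## 4. Long-Run Response via Complex Pareto Weights

For sequences on $\mathbb Z$, write $\hat y(\omega)=\sum_ty_te^{-\mathrm i\omega t}$, and let $\Psi_\lambda*y$ be the sequence with transform $\Psi_\lambda\hat y$. Let $\mathcal B$ be the finite-dimensional space of sequences that vanish for $t\ge0$ and equal $G^\top(F^\top)^{-t-1}\eta$ for $t<0$, with $\eta\in\mathbb C^n$. If $y\in\ell^2$ is extended by zero to negative times, the formula for $\Phi_{i,-k}$ gives

$$
\Psi_\lambda*y=(M_1-\lambda M_2)y+b\quad\text{for some }b\in\mathcal B.\tag{3}
$$

**Lemma 2.** *The spectral subspace $\mathcal E$ of $H$ for $J$ is finite-dimensional and consists of exponentially decaying sequences. Fix $\mu\in J$, and let $\chi$ equal $0,\frac12,1$ below, at, and above $\mu$. Every weak limit point of the stable plays lies in $\bar{\mathbf u}+\mathcal E$, where*

$$
\bar{\mathbf u}=p_2+\chi(H)(p_1-p_2).
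$$

*Proof.* Strong convergence and uniform positivity give $M_{i,T}^{-1}\to M_i^{-1}$ strongly. Hence $H_T\to H$ strongly and $p_{i,T}\to p_i$. By polynomial approximation, $h(H_T)\to h(H)$ strongly for every continuous real $h$. The adjoints $M_{2,T}h(H_T)M_{2,T}^{-1}$ also converge strongly.

Take $h$ supported in $J$ and positive on its interior. By Lemma 1(a), $h(H_T)$ has bounded rank, so $h(H)$ has finite rank. Thus $\mathcal E$ is a sum of finitely many eigenspaces, including any at the endpoints of $J$.

If $Hy=\lambda y$, then (3) gives $\hat y=\Psi_\lambda^{-1}\hat b$. So each eigenspace is finite-dimensional. Moreover $\hat y$ is rational in $e^{\mathrm i\omega}$ and square integrable, so $y$ decays exponentially.

Let $x$ be a weak limit of $P_T(p_{1,T}-p_{2,T})$. Suppose $h$ has compact support above $J$. By Lemma 1(a), $h(H_T)P_T=h(H_T)$ for large $T$, so $h(H)x=h(H)(p_1-p_2)$. If the support lies below $J$, then similarly $h(H)x=0$. Hence $x-\chi(H)(p_1-p_2)\in\mathcal E$. ∎

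Under overlap, $\mu$ is the level in Lemma 1(c). Under a gap, we fix $\mu\in(\beta,\alpha)\setminus\operatorname{spec}H$, which is possible by Lemma 2.

For complex $\lambda\notin\operatorname{spec}H$, let

$$
y(\lambda)=-(M_1-\lambda M_2)^{-1}g^\lambda .
$$

When $\lambda<0$, this is the infinite-horizon Pareto optimum that minimizes $f_1-\lambda f_2$. The next lemma extends the feedback form and the return difference identity of Kalman (1964) to complex weights.

**Lemma 3.** *For $\lambda\notin\operatorname{spec}H$, the input $y(\lambda)$ is generated by a feedback $y_t=K(\lambda)z_t$. The matrix $A(\lambda)=F+GK(\lambda)$ is analytic in $\lambda$ and has spectral radius less than one. For nonreal $\lambda$ and $t\ge1$,*

$$
\operatorname{Re}\operatorname{tr}A(\lambda)^t=\operatorname{tr}F^t-\frac t{2\pi}\int_{-\pi}^\pi\log|\det\Psi_\lambda(\omega)|\cos(\omega t)\,d\omega.\tag{4}
$$

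*Proof.* Row $t$ of $(M_1-\lambda M_2)y+g^\lambda=0$ reads

$$
(E_1-\lambda E_2)z_t+\sum_{k\ge0}\Psi_{\lambda,-k}\,y_{t+k}=0.\tag{5}
$$

So $(y_{t+1})_{t\ge0}$ solves the same equations with initial state $z_1$. By uniqueness, $y_t=Kz_t$ for all $t$, where $K$ is the map $z_0\mapsto y_0$. This map is analytic in $\lambda$. Every state trajectory is square summable, so $A$ has spectral radius less than one.

Put $\zeta=e^{\mathrm i\omega}$ and $U(\zeta)=I+K(\zeta I-A)^{-1}G$. Then $U(\zeta)v$ is the transform of the input that applies $v$ at time $0$ from the zero state and uses the feedback afterwards. By (5) for $t\ge1$, the product $\Psi_\lambda U$ contains only nonnegative powers of $\zeta$. The same holds for $\Delta(\zeta)=U(1/\zeta)^\top\Psi_\lambda U(\zeta)$. Since $\Delta(\zeta)=\Delta(1/\zeta)^\top$, the matrix $\Delta$ is constant.

Now $\det U(\zeta)=\det(I-F/\zeta)/\det(I-A/\zeta)$. For nonreal $\lambda$, $\det\Psi_\lambda$ has no real zeros, and taking logarithms gives

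$$
\log|\det\Psi_\lambda(\omega)|=\log|\det\Delta|-2\sum_{t\ge1}\frac{\operatorname{Re}\operatorname{tr}A^t-\operatorname{tr}F^t}{t}\cos(\omega t).
$$

Comparing Fourier coefficients proves (4). ∎

**Theorem 1 (Averaging and Trace Formulas).** *Suppose $\alpha\ne\beta$. Every long-run response satisfies $Z_t=\bar Z_t+O(e^{-ct})$, where*

$$
\bar Z_t=\lim_{\epsilon\downarrow0}\frac1\pi\int_\epsilon^\pi\operatorname{Re}\big(A(\mu e^{\mathrm i\phi})^t\big)\,d\phi.\tag{6}
$$

*For $t\ge1$,*

$$
\operatorname{tr}\bar Z_t=\operatorname{tr}F^t-\frac t{2\pi}\int_{-\pi}^\pi\Lambda(\omega)e^{\mathrm i\omega t}d\omega,\qquad \Lambda=\log\det\Phi_2+\sum_{j=1}^m\log\max(\lambda_j,\mu).\tag{7}
$$

*Proof.* We have $y(\lambda)=p_2+(H-\lambda)^{-1}H(p_1-p_2)$. For $s>0$,

$$
\operatorname{Re}\frac s{s-\mu e^{\mathrm i\phi}}=\frac12+\frac12\,\frac{s^2-\mu^2}{|s-\mu e^{\mathrm i\phi}|^2}.
$$

The last fraction is a signed Poisson kernel. Applying $\frac1\pi\int_\epsilon^\pi d\phi$ to the left side therefore gives functions of $s$ that are bounded by one and converge pointwise to $\chi$. By the spectral theorem,

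$$
\bar{\mathbf u}=\lim_{\epsilon\downarrow0}\frac1\pi\int_\epsilon^\pi\operatorname{Re}y(\mu e^{\mathrm i\phi})\,d\phi\quad\text{in }\ell^2 .\tag{8}
$$

By Lemma 3, the state trajectory of $\bar{\mathbf u}$ is $\bar Z_tz_0$. Pass to a subsequence along which the plays converge weakly for each $z_0$ in a basis. Lemma 2 and the stability of $F$ then give the first claim.

Finally, $\det\Psi_\lambda=\det\Phi_2\prod_j(\lambda_j-\lambda)$, and Jensen's formula gives

$$
\frac1\pi\int_0^\pi\log|s-\mu e^{\mathrm i\phi}|\,d\phi=\log\max(s,\mu).
$$

Average (4) over $\phi$ and use that $\Lambda$ is even. This yields (7). ∎

Each maximum in (7) can only bend $\Lambda$ upward. Singularities from different bands therefore cannot cancel, which is why part (b) below needs no genericity hypothesis.

**Theorem 2 (Dichotomy).** *Under Assumptions 1 and 2, let $(Z_t)$ be any long-run response.*

*a. If $\alpha>\beta$, then $\|Z_t\|\le Ce^{-ct}$.*

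*b. If $\alpha<\beta$, then $\limsup_{t\to\infty}t^r\|Z_t\|>0$. Here $r$ is the least order of a zero at which a branch $\lambda_j-\mu$ changes sign.*

*c. Suppose $\alpha<\beta$ and the real zeros $\omega_k$ of $\det\Psi_\mu$, taken modulo $2\pi$, are simple. Let $\dot\lambda_k\ne0$ be the slope of the band crossing $\mu$ at $\omega_k$. Then there are matrices $B_k$ such that*

$$
Z_t=\frac1t\sum_ke^{\mathrm i\omega_kt}B_k+O(t^{-2}),\qquad \operatorname{tr}B_k=\frac{|\dot\lambda_k|}{2\pi\mu}>0 .
$$

*Proof.* By Theorem 1 it suffices to treat $\bar Z_t$. By Lemma 3, $\|A(\lambda)^t\|\le Ce^{-ct}$ uniformly on compact sets disjoint from $\operatorname{spec}H$. Under a gap, the circle $|\lambda|=\mu$ is such a set, which proves (a).

*Part (b).* Locally, $\Lambda$ is an analytic function plus $\frac12\sum_j|\log(\lambda_j/\mu)|$, summed over analytic branches. A term is analytic wherever its logarithm does not change sign. At a sign change of order $r'$, which is odd, the term is $C^{r'-1}$ and its $r'$-th derivative jumps upward. By Lemma 1(c), a sign change occurs somewhere.

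Thus $\Lambda$ is $C^{r-1}$ and piecewise analytic, and $\Lambda^{(r)}$ has jumps $\delta_k\ge0$, not all zero, at the finitely many real zeros $\omega_k$ of $\det\Psi_\mu$. Repeated integration by parts in (7) gives

$$
\operatorname{tr}\bar Z_t=-\frac{\mathrm i^{\,r+1}}{2\pi t^r}\sum_k\delta_ke^{\mathrm i\omega_kt}+O(t^{-r-1}).\tag{9}
$$

The sum has mean square $\sum_k\delta_k^2>0$ over $t$. This proves (b).

*Part (c).* We first continue $y(\lambda)$ across the spectrum. Choose a strip $|\operatorname{Im}\omega|\le\tau$ on which $\Phi_i$, $\hat g_i$ and the transforms of elements of $\mathcal B$ are analytic, and on which $\det\Psi_\mu$ has only real zeros. For $\lambda$ in a small disc $\mathcal D$ about $\mu$, the zeros of $\det\Psi_\lambda$ in the strip are analytic functions $\omega_k(\lambda)$ with $\omega_k'(\mu)=1/\dot\lambda_k$. When $\operatorname{Im}\lambda>0$, such a zero lies above the real axis exactly if $\dot\lambda_k>0$.

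For $\lambda\in\mathcal D$ with $\operatorname{Im}\lambda>0$, and for $b\in\mathcal B$, put

$$
Y_t(\lambda,b)=\frac1{2\pi}\int_{-\pi}^\pi\Psi_\lambda^{-1}(\hat b-\hat g^\lambda)e^{\mathrm i\omega t}d\omega,\qquad t\in\mathbb Z .
$$

Move the contour to $\operatorname{Im}\omega=\tau$ for $t\ge0$, and to $\operatorname{Im}\omega=-\tau$ for $t<0$. The residues and the shifted integrals are affine in $b$ and extend analytically to all of $\mathcal D$.

By (3) and the invertibility of $M_1-\lambda M_2$, the equations $Y_t=0$ for all $t<0$ have exactly one solution $b(\lambda)$ when $\operatorname{Im}\lambda>0$. For this solution, $Y=y(\lambda)$. Select $\dim\mathcal B$ of the scalar equations that are independent at one such $\lambda$. Cramer's rule then extends $b(\lambda)$ meromorphically to $\mathcal D$. Consequently,

$$
y_t(\lambda)=\sum_{k:\,\dot\lambda_k>0}c_k(\lambda)e^{\mathrm i\omega_k(\lambda)t}+\rho_t(\lambda),\qquad t\ge0,\tag{10}
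$$

where the $c_k$ are meromorphic, and $\rho$ is meromorphic with values in the Banach space of sequences that are $O(e^{-\tau t})$.

Next we rule out poles. Set $\lambda=\mu e^{\mathrm i\phi}$ with $\phi\downarrow0$, so that

$$
\omega_k(\lambda)=\omega_k+\mathrm i\mu\phi/\dot\lambda_k+O(\phi^2).
$$

Suppose the largest pole order of the $c_k$ at $\mu$ is $p\ge1$, and expand $\sum_{t\ge1/\phi}\|y_t\|^2$ using (10). The diagonal terms contribute at least $c\phi^{-2p-1}$. The cross terms contribute $O(\phi^{-2p})$, since the $\omega_k$ are distinct. The terms containing $\rho$ are exponentially small in $1/\phi$. This contradicts the self-adjoint resolvent bound $\|y\|^2=O(\phi^{-2})$. So each $c_k$ is analytic at $\mu$.

The function $\operatorname{Re}\rho(\mu e^{\mathrm i\phi})$ has a Laurent expansion in the real variable $\phi$. Its singular part vanishes, because (8) converges for each $t$. Thus $\rho$ contributes $O(e^{-\tau t})$ to (8). For a small fixed $\phi_0$, the arc $\phi\ge\phi_0$ contributes $O(e^{-ct})$, as in (a). One integration by parts gives

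$$
\int_0^{\phi_0}c_k(\mu e^{\mathrm i\phi})e^{\mathrm i\omega_k(\mu e^{\mathrm i\phi})t}d\phi=\frac{\dot\lambda_k\,c_k(\mu)}{\mu t}e^{\mathrm i\omega_kt}+O(t^{-2}).
$$

The zeros come in pairs $\pm\omega_k$. Taking real parts, we obtain $\bar u_t=t^{-1}\sum_ke^{\mathrm i\omega_kt}C_kz_0+O(t^{-2})$ for some matrices $C_k$. Passing this input through the stable plant gives the claimed expansion, with $B_k=(e^{\mathrm i\omega_k}I-F)^{-1}GC_k$. The traces follow by comparison with (9), in which $r=1$ and $\delta_k=|\dot\lambda_k|/\mu$. ∎

**Corollary 1.** *If $\alpha<\beta$, no bound $\|Z^{(T)}_t\|\le C(e^{-ct}+e^{-c(T-t)})$ holds along any unbounded sequence of horizons. No long-run response is generated by a finite-dimensional linear time-invariant controller.*

*Proof.* The bound would give an exponentially decaying long-run response. So would the controller, since square summable outputs of an autonomous finite-dimensional linear system decay exponentially. Both contradict Theorem 2(b). ∎

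## 5. Size and Stability of the Conjectures

Suppose $\alpha<\beta$. Let $W_1(\omega)$ and $W_2(\omega)$ be the spectral subspaces of $\Phi_2^{-1}\Phi_1$ for eigenvalues above and below $\mu$, respectively. Define

$$
\theta_i=\frac1{2\pi}\int_{-\pi}^\pi\dim\{(v_1,v_2)\in W_i(\omega):v_i=0\}\,d\omega .
$$

This counts the directions assigned to player $i$ that involve only the opponent's input. By Lemma 1(c), $\dim W_i>m_i$ on a nonempty open set, so $\theta_i>0$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\alpha<\beta$. As $T\to\infty$ through horizons with a stable CCVE, the following hold for $i=1,2$.*

*a. $\xi_T\ge1-C/T$.*

*b. $\|L_i\|\ge e^{cT}$ for all large $T$.*

*c. If $\sigma_T\to\infty$ and $\log\sigma_T=o(T)$, then the number of singular values of $L_i$ above $\sigma_T$ is $\theta_iT+o(T)$.*

The proof shows that, away from the ends of the horizon, $V_i$ nearly contains every signal that lies in $W_i(\omega)$ at frequency $\omega$. For $s\in\mathbb Z$, define the wave packet

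$$
\psi_{s,\omega_0}(t)=\frac{\gamma_T}{2\pi}\int_{|\omega-\omega_0|\le\pi}e^{-T(\omega-\omega_0)^2+\mathrm i\omega(t-s)}d\omega,
$$

where $\gamma_T\asymp T^{1/4}$ makes it a unit vector in $\ell^2(\mathbb Z)$. By Parseval's identity, $\sum_t(t-s)^2|\psi_{s,\omega_0}(t)|^2=O(T)$.

**Lemma 4 (Frequency Division).** *Fix $\epsilon>0$ and $\omega_0$ with $\det\Psi_\mu(\omega_0)\ne0$. Let $a$ be analytic near $\omega_0$, with $a(\omega)\in W_i(\omega)$ for real $\omega$. For sufficiently small $\tau>0$, define $x\in\mathbb C^{mT}$ by*

$$
x_t=\frac{\gamma_T}{2\pi}\int_{|\omega-\omega_0|\le\tau}e^{-T(\omega-\omega_0)^2+\mathrm i\omega(t-s)}a(\omega)\,d\omega.\tag{11}
$$

*Then, uniformly for $\epsilon T\le s\le(1-\epsilon)T$,*

$$
\operatorname{dist}(x,V_i)=O(e^{-cT}),\qquad x=\psi_{s,\omega_0}a(\omega_0)+o(1),\qquad M_{2,T}x=\psi_{s,\omega_0}\Phi_2(\omega_0)a(\omega_0)+o(1).
$$

*Here $V_i$ is complexified and errors are measured in $\ell^2$.*

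*Proof.* By linearity and Rellich's theorem, we may assume $\Phi_1a=\lambda(\omega)\Phi_2a$ for an analytic branch $\lambda$. Let $w\in V_{-i}$ be a real $M_{2,T}$-normalized eigenvector of $H_T$, with eigenvalue $\eta$. By Lemma 1(c), we can fix $\tau\le\epsilon/4$ so that $|\lambda(\omega)-\eta|\ge c$ on the complex disc $|\omega-\omega_0|\le\tau$, for every such $\eta$ and all large $T$.

Define $y$ by (11) with $a/(\lambda-\eta)$ in place of $a$. If both formulas are read for all $t\in\mathbb Z$, then

$$
\Psi_\eta*y=\Phi_2*x.\tag{12}
$$

Suppose $|t-s|\ge\epsilon T/2$. Deform the interval of integration to the two segments through $\omega_0+\mathrm i\tau\operatorname{sgn}(t-s)$. On them, write $\omega-\omega_0=X+\mathrm iY$, so that $|X|+|Y|=\tau$. The exponential in (11) has modulus

$$
e^{-TX^2+TY^2-|t-s||Y|}\le e^{-T(X^2+Y^2)}\le e^{-T\tau^2/2}.
$$

So $x_t$ and $y_t$ are $O(e^{-cT})$ for all these $t$, uniformly in $\eta$.

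The coefficients $\Phi_{i,k}$ are summable. Truncating $x$ and $y$ to $[0,T)$ therefore changes rows $0,\dots,T-1$ of (12) by $O(e^{-cT})$. Also $\Gamma_Tx$ and $\Gamma_Ty$ are $O(e^{-cT})$, since $F$ is stable. By (2),

$$
w^\top M_{2,T}x=w^\top(M_{1,T}-\eta M_{2,T})y+O(e^{-cT})=O(e^{-cT}).
$$

Summing over an $M_{2,T}$-orthonormal eigenbasis of $V_{-i}$ proves the distance bound.

The same estimates show that $M_{2,T}x$ is within $O(e^{-cT})$ of the vector (11) with amplitude $\Phi_2a$. The remaining claims follow from Parseval's identity, because the Gaussian concentrates at $\omega_0$ and $\psi_{s,\omega_0}$ has mass $o(1)$ outside $[0,T)$. ∎

*Proof of Theorem 3.* Part (a) follows from Lemma 1(c). For the rest take $i=1$; the other case is symmetric. Put $\mathcal K(\omega)=\{e\in\mathbb C^{m_2}:(0,e)\in W_1(\omega)\}$. For almost every $\omega_0$, we have $\det\Psi_\mu(\omega_0)\ne0$ and $\mathcal K$ has an analytic basis near $\omega_0$, since the rank of an analytic matrix drops only at isolated points. Fix such an $\omega_0$, and write $\psi=\psi_{s,\omega_0}$ with $\epsilon T\le s\le(1-\epsilon)T$.

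Let $e\in\mathcal K(\omega_0)$ be a unit vector. Apply Lemma 4 to an amplitude whose first block is identically zero and whose value at $\omega_0$ is $(0,e)$. This gives $(v,L_1v)\in V_1$ with

$$
\|v\|=O(e^{-cT}),\qquad L_1v=\psi e+o(1).\tag{13}
$$

Since $\theta_1>0$, such $\omega_0$ and $e$ exist, which proves (b).

Let $\Pi$ be the orthogonal projector onto the left singular vectors of $L_1$ with singular value above $\sigma_T$. Then $\|(I-\Pi)L_1v\|\le\sigma_T\|v\|\to0$. By (13), $\|\Pi(\psi e)\|\to1$.

Now let $e\perp\mathcal K(\omega_0)$. The functional $(v_1,v_2)\mapsto e^*v_2$ on $W_1(\omega_0)$ depends only on $v_1$. So there is $e'$ with

$$
(e',e)\in W_1(\omega_0)^\perp=\Phi_2(\omega_0)W_2(\omega_0).
$$

By Lemma 4, $(\psi e',\psi e)$ is within $o(1)$ of $M_{2,T}V_2=V_1^\perp=\{(-L_1^\top y,y)\}$. Hence $\psi e=y+o(1)$ with $\|L_1^\top y\|=O(1)$. Since $\|\Pi y\|\le\|L_1^\top y\|/\sigma_T$, we get $\|\Pi(\psi e)\|\to0$.

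We finish with a coherent state count (cf. Berezin, 1972). Parseval's identity in $s$, followed by integration in $\omega_0$, gives

$$
\operatorname{rank}\Pi=\sum_{s\in\mathbb Z}\frac1{2\pi}\int_{-\pi}^\pi\sum_{b=1}^{m_2}\|\Pi(\psi_{s,\omega_0}e_b)\|^2\,d\omega_0 .\tag{14}
$$

The inner sum does not depend on the orthonormal basis $(e_b)$ of $\mathbb C^{m_2}$. Choose one adapted to $\mathcal K(\omega_0)$. For almost every $\omega_0$, the inner sum then tends to $\dim\mathcal K(\omega_0)$, uniformly for $\epsilon T\le s\le(1-\epsilon)T$. By dominated convergence, these $s$ contribute $(1-2\epsilon)\theta_1T+o(T)$.

Identity (14) also holds for the projector onto all of $\mathbb C^{m_2T}$, which dominates $\Pi$. For that projector, the same $s$ contribute $(1-2\epsilon)m_2T+o(T)$ out of $m_2T$. So the other $s$ contribute at most $2\epsilon m_2T+o(T)$ to $\operatorname{rank}\Pi$. Letting $\epsilon\downarrow0$ proves (c). ∎

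## 6. An Exactly Solvable Example

Give each player its own scalar plant:

$$
z_{1,t+1}=\tfrac12z_{1,t}+u_{1,t},\qquad z_{2,t+1}=-\tfrac12z_{2,t}+u_{2,t}.
$$

For $q\ge\frac14$, take the costs

$$
f_i=\frac12\sum_{t<T}\big(qz_{i,t}^2+z_{-i,t}^2+u_{i,t}^2\big)+\frac12\|z_T\|^2+\varepsilon_iz_{1,T}z_{2,T},\qquad 0<|\varepsilon_1|<1,\quad\varepsilon_2=0 .
$$

At the Nash equilibrium, player 2 solves a scalar regulator problem, and player 1 solves one with an exponentially small linear terminal term. The limiting Nash trajectory thus decays exponentially for every $q$.

Both assumptions hold, and the bands are

$$
\lambda_1(\omega)=q+\tfrac54-\cos\omega,\qquad\lambda_2(\omega)=\big(q+\tfrac54+\cos\omega\big)^{-1}.
$$

At every frequency $\lambda_2/\lambda_1\le\frac45$, so a stability test performed one frequency at a time detects no difficulty. However, $\alpha=q+\frac14=1/\beta$, so the bands overlap when $q<\frac34$.

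**Proposition 2.** *This game has a stable CCVE for every $T$.*

*a. If $q>\frac34$, then $\sup_T\|L_i\|<\infty$ and $\sup_T\xi_T<1$.*

*b. If $\frac14\le q<\frac34$, put $\omega_*=\arccos(q+\frac14)$. Then $\theta_1=\theta_2=\omega_*/\pi$ and $\log\|L_i\|=\Theta(T)$. The long-run response is unique and independent of $\varepsilon_1$, and for $t\ge1$,*

$$
z_{1,t}=\frac{z_{1,0}}\pi\int_{\omega_*}^\pi\frac{\sin\omega\,\sin(\omega t)}{q+\frac54-\cos\omega}\,d\omega=\frac{\sin\omega_*\cos(\omega_*t)}{\pi t}\,z_{1,0}+O(t^{-2}).
$$

*Proof.* Use the states as coordinates, in the order $z_{1,1},\dots,z_{1,T},z_{2,T},\dots,z_{2,1}$. This change of variables acts separately on the two players and has bounded condition number. The pencil $M_{1,T}-\lambda M_{2,T}$ becomes tridiagonal, with off-diagonal entries $-\frac12$, $\varepsilon_1$ and $-\frac\lambda2$. These are nonzero for $\lambda>0$, so the eigenvalues are simple.

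With $U_k$ the Chebyshev polynomials of the second kind, the two halves of an eigenvector are nonzero multiples of

$$
\big(U_{t-1}(q+\tfrac54-\lambda)\big)_{t=1}^T\quad\text{and}\quad\big(U_{t-1}(\lambda^{-1}-q-\tfrac54)\big)_{t=1}^T .
$$

By Vandermonde's determinant, any $T$ eigenvectors span a graph over either player's coordinates. So the stable CCVE exists.

*Part (a).* By diagonal dominance, $D=M_{1,T}-M_{2,T}$ has diagonal blocks $\succeq\eta I$ and $\preceq-\eta I$, where $\eta=\min(q-\frac34,\frac12)$. So $D$ has $T$ eigenvalues of each sign. Pairing $Dx$ with $(x_1,-x_2)$ gives $\|Dx\|\ge\eta\|x\|$. Hence $T$ eigenvalues of $H_T$ lie above $1+c$ and $T$ lie below $1-c$, which bounds $\xi_T$.

On $V_1$ we have $x^\top Dx\ge0$, so $\eta\|x_2\|^2\le\|D\|(\|x_1\|^2+2\|x_1\|\|x_2\|)$. This bounds $L_1$. The argument for $L_2$ is symmetric.

*Part (b).* We have $\lambda_1<1$ exactly when $|\omega|<\omega_*$, and $\lambda_2>1$ exactly when $|\omega|>\pi-\omega_*$. Hence $\mu=1$ and $\theta_i=\omega_*/\pi$.

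On the half-line the two plants decouple, and the sine transform diagonalizes $H$ on each. So $H$ has no eigenvalues and $\mathcal E=0$ in Lemma 2. On plant 1, player 2's optimal trajectory vanishes for $t\ge1$, while player 1's has sine transform $z_{1,0}\sin\omega/(2\lambda_1(\omega))$. Restricting the latter to $\{\lambda_1>1\}$ and inverting gives the integral. Integration by parts gives its expansion.

The lower bound on $\|L_i\|$ is Theorem 3(b). For the upper bound, solve the tridiagonal recurrence starting from $z_{1,1}=1$. Each entry is analytic in $\operatorname{Re}\lambda>0$ and bounded by $C^T$ on compact sets. Interpolate $z_{2,t}(\lambda)$ at the $T$ dominant eigenvalues by a polynomial of degree less than $T$. Row $t$ of $L_1$ lists the coefficients of this polynomial in the basis $U_{s-1}(q+\frac54-\lambda)$.

Apply Hermite's integral formula for the interpolant, on a fixed contour in $\operatorname{Re}\lambda>0$ that surrounds all the spectra and the range of $\lambda_1$. It bounds the interpolant by $e^{CT}$ on that range. Orthonormality of the $U_k$ gives the same bound for the coefficients. For $L_2$, start from the other end and use the variable $1/\lambda$. ∎

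For $q=\frac14$, player 2 dictates both plants at frequencies below $\pi/3$, and player 1 dictates both at frequencies above $2\pi/3$. Asymptotically one third of the singular values of each conjecture diverge. The limiting state rings with period six and amplitude of order $1/t$, however small the terminal coupling is.

## 7. Discussion & Open Questions

Stability of conjecture updating ranks the modes of all frequencies together. Under overlap, this makes the players divide the spectrum between them. The sharp edges of that division produce the algebraic tail, and the frequencies at which one player dictates the other's input produce the exponentially large conjectures.

Several questions remain. The case $\alpha=\beta$ is open. Under a gap we proved exponential decay of the long-run response in general, but bounded conjectures only in the example. Without joint convexity the pencil need not be self-adjoint, and our methods do not apply. It would also be interesting to know whether the division of the spectrum survives when conjectures are required to be causal.
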